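# On the breakup of single files in planar minimal-time mean field games with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a planar minimal-time mean field game in which walls can squeeze a crowd into a single file, and we ask whether congestion breaks the file up once it leaves the wall. The domain is $C^{1,1}$ and the initial distribution has a density. Congestion acts through convolution with a kernel which, up to a $C^{1,1}$ function, is radial with slope $-\omega(r)$, where $\omega\ge0$ is nondecreasing and $\omega(r)/r$ is nonincreasing. We prove that, if $\int_0^1\omega(r)\,dr/r=\infty$, then at almost every time an equilibrium charges no rectifiable curve away from the walls and the target, and that this condition is sharp. For a weakly interacting crowd that rounds a strictly convex obstacle and then walks to a point target, we also determine the breakup threshold and the width of the wake. For the kernel $e^{-|x|}$, this width is $\exp(-(\pi^2+o(1))/(2\varepsilon\sigma\ell^2))$, where $\varepsilon\to0$ is the strength of the interaction, $\sigma>0$ is the line density of the file, $\ell$ is the length of the wake, and $o(1)$ tends to zero in measure along the wake.

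## I. Introduction

Mean field games (MFGs), which go back to Lasry and Lions [1] and to Huang, Malhamé, and Caines [2], describe Nash equilibria among a continuum of small agents. In the crowd model of Mazanti and Santambrogio [3], each agent heads for a target as fast as possible, and nearby agents lower the speed limit. When the target is the entire boundary and the speed is smooth enough, Dweik and Mazanti [4] proved that $L^p$ bounds on the density persist. Sadeghi Arjmand and Mazanti [5], [6] allowed for walls and for merely Lipschitz speeds. They showed that the crowd is still transported by a continuous field, built from a normalized gradient of the value function.

Under state constraints the crowd need not keep a density, as pointed out in [7]. For instance, agents going around a column may all follow its boundary. They are then in *single file*, meaning that their distribution is carried by a rectifiable curve. We ask what happens next: does the file survive after leaving the wall, and if not, how wide does it become? We have not found this question in the literature. It calls for the nonsmooth setting of [5], because the answer changes at the edge of the Lipschitz class. Behind a column, with a point target and weak congestion, the file survives for the kernels $e^{-|x|^\alpha}$ with $1<\alpha\le2$. It does not survive for $e^{-|x|}$, the profile used in the social force model [8].

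The closest earlier results concern static interaction energies. Balagué, Carrillo, Laurent, and Raoul [9] showed that local minimizers have dimension at least $\beta$ when the Laplacian of the potential behaves like $-|x|^{-\beta}$. We borrow their idea of combining a second-order optimality condition with Fatou's lemma. Kolokolnikov, Huang, and Pavlovski [10] found, by asymptotic expansions, that a weak conical repulsion thickens a ring-shaped steady state of the aggregation equation into an exponentially thin annulus.

The game presents two further difficulties. First, optimality controls only the second derivative of the speed *across* the direction of motion, and only on average in time. We recover the missing information from the arrival time, which is conserved along optimal trajectories. Second, successive agents may choose different paths, so the file could bend at any scale. We control this by a Grönwall argument in which scale takes the place of time.

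The main results are Theorems 3.4 and 4.4, for the kernels described in (H3) below and absolutely continuous initial distributions. Theorem 3.4 excludes single files away from the walls and the target, at almost every time, when a Dini integral of the kernel diverges. It holds in every bounded $C^{1,1}$ planar domain and for every strength of interaction. Theorem 4.4 concerns weak interaction in the geometry (H5), and gives the threshold and the width with exact constants. Together they show that the Dini criterion is sharp (Corollary 4.5).

Section II sets up the model and collects the known facts we use. Section III treats general domains, and Section IV treats the wake of an obstacle.

*Notation.* We write $B(x,r)$ for a closed disc, $\mathbf e_1,\mathbf e_2$ for the canonical basis of $\mathbb R^2$, and $\mathcal H^1$ for one-dimensional Hausdorff measure. The symbol $\nabla$ refers to space variables only. We set $\sup\varnothing=0$.

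## II. Description of the model and known results

We fix a set $\Omega\subset\mathbb R^2$, a nonempty closed target $\Gamma\subset\bar\Omega$, and a probability measure $m_0$ on $\bar\Omega$. The speed limit at $x$ in a crowd $\mu$ is
$$K(\mu,x)=g\bigl(\varepsilon\,(\chi*\mu)(x)\bigr),\qquad \varepsilon>0.$$
The following hypotheses are in force throughout.

**(H1)** $\Omega$ is a bounded connected open set with $C^{1,1}$ boundary.

**(H2)** $g\in C^2(\mathbb R)$ satisfies $g>0$ and $g'<0$, and is normalized by $g(0)=1$, $g'(0)=-1$.

**(H3)** $\chi=\chi_1-\kappa$, where $\chi_1\in C^{1,1}_{\rm loc}(\mathbb R^2)$ and $\kappa(x)=\int_0^{|x|}\omega(r)\,dr$. The function $\omega\ge0$ is nondecreasing on $(0,\infty)$, and $a(r)=\omega(r)/r$ is nonincreasing.

**(H4)** $m_0$ is absolutely continuous.

By (H1), the geodesic distance $d_\Omega$ of $\bar\Omega$ is comparable to the Euclidean one, and $d_\Omega(x,y)/|x-y|\to1$ uniformly as $|x-y|\to0$. The kernel enters our results through
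$$\Lambda(r)=\int_r^1a(r')\,dr'\quad(0\le r\le1),\qquad \Lambda(r)=0\quad(r>1).$$
For $\chi=e^{-|x|}$, we take $\omega=1$, so that $\Lambda(r)=\log(1/r)$. For $\chi=e^{-|x|^\alpha}$ with $1<\alpha\le2$, we take $\omega=\alpha r^{\alpha-1}$, and $\Lambda(0)<\infty$. The choice $\omega=1/\log(e+1/r)$ gives $C^1$ kernels with $\Lambda(0)=\infty$.

### A. Optimal trajectories and equilibria

Given a speed $k(t,x)$, a Lipschitz curve $\gamma$ in $\bar\Omega$ is *admissible* if $|\dot\gamma|\le k(t,\gamma)$ a.e. Let $T(t,x)$ be the earliest time at which an admissible curve leaving $x$ at time $t$ can reach $\Gamma$. Thus $T=t+\varphi$, where $\varphi$ is the value function of [5]. A curve achieving this time, and then stopping, is *optimal*. Its arrival time is denoted by $\tau_\gamma$. Unless stated otherwise, optimal trajectories start at time $0$.

Let $Q$ be a probability measure on curves, and let $m_t$ be the law of $\gamma(t)$ under $Q$. We call $Q$ an *equilibrium* if its initial law is $m_0$ and $Q$-a.e. curve is optimal for
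$$k=g(\varepsilon V),\qquad V(t,x)=(\chi*m_t)(x).$$
Equilibria exist by [3] (see also [5, Theorem 2.3]), since $K$ is Lipschitz and bounded away from zero. From now on, $Q$ is an arbitrary equilibrium.

Let $R=1+\operatorname{diam}\Omega$. Let $M_0$ be an upper bound for $\varepsilon$, for $\omega(R)$, and for the $C^{1,1}$ norm of $\chi_1$ on $B(0,R)$. Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $\Omega$, $g$, and $M_0$. On $\mathbb R_+\times\bar\Omega$, the functions $k$ and $|g'(\varepsilon V)|$ lie between $(1+C\varepsilon)^{-1}$ and $1+C\varepsilon$. Moreover, $k$ and $1/k$ are $C\varepsilon$-Lipschitz in $(t,x)$.

### B. Known properties of the control problem

The next statement is contained in [5, Proposition 2.1] and in [5, Lemma 3.2 and Proposition 3.3] with their proofs.

**Proposition 2.1.**

(a) *Optimal trajectories exist from every $(t,x)$. The function $T$ is Lipschitz, nondecreasing along admissible curves, and constant along optimal ones until arrival.*

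(b) *Until arrival, an optimal trajectory satisfies $\dot\gamma=k(t,\gamma)u$, where $|u|=1$ and $u$ is $C$-Lipschitz.*

(c) *While $\gamma(t)\in\Omega\setminus\Gamma$, we have $\dot u=-\zeta+(u\cdot\zeta)u$ a.e., where $\zeta(t)$ is the space component of an element of Clarke's gradient of $k$ at $(t,\gamma(t))$.*

We write $N$ for $u$ rotated counterclockwise by $\pi/2$.

## III. Single files away from the walls

### A. The arrival time

Estimates like part (a) of the next lemma appear in [3, Section 4]. We include a proof because we need the constant to tend to $1$ as $\varepsilon\to0$.

**Lemma 3.1.** *There is $A\in[1,1+C\varepsilon]$ with the following properties.*

(a) *For $t\le t'$ and $x,y\in\bar\Omega$,*
$$A^{-1}(t'-t)\le T(t',x)-T(t,x)\le A(t'-t),\qquad |T(t,x)-T(t,y)|\le A\,d_\Omega(x,y).$$

(b) *If $T(0,\cdot)$ is differentiable at $x\in\Omega\setminus\Gamma$ and $u$ is an optimal control from $x$, then $|\nabla T(0,x)|\le A$ and $-\nabla T(0,x)\cdot u(0)\ge A^{-1}$.*

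(c) *If $\eta$ is a Lipschitz curve in $\Omega$ and $|\dot\eta|-k(t,\eta)\le v_+-v_-$ a.e., with $v_\pm\ge0$, then $\frac{d}{dt}T(t,\eta(t))\ge A^{-1}v_--Av_+$ a.e.*

*Proof.* We enlarge $A$ as needed to absorb factors $k^{\pm1}$.

Along a path $X$ parametrized by arclength, passage times at full speed solve $\Theta'=1/k(\Theta,X)$. Optimal paths have length at most $C$. By Grönwall's inequality, the gap between two solutions along such a path changes by a factor between $e^{-C\varepsilon}$ and $e^{C\varepsilon}$. Applying this to optimal paths from $(t,x)$ and from $(t',x)$ gives the first part of (a). The second follows by walking from one of $x,y$ to the other.

For (b), the first bound follows from (a). For the second, let $h\to0^+$ in
$$T(0,\gamma(h))\le T(h,\gamma(h))-A^{-1}h=T(0,x)-A^{-1}h.$$

For (c), take $t$ at which $\eta$ and $T(\cdot,\eta(\cdot))$ are differentiable, and let $v=|\dot\eta(t)|/k(t,\eta(t))$. Walking straight from $(t,\eta(t))$, one reaches $\eta(t+h)$ at time $t+vh+o(h)$. Hence
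$$T(t,\eta(t))\le T(t+vh,\eta(t+h))+o(h).$$
Since $v\le1+(v_+-v_-)/k$, the claim follows from (a). ∎

Let $\nu$ be the restriction to $(0,\infty)$ of the law of $\tau_\gamma=T(0,\gamma(0))$ under $Q$. It is absolutely continuous, by (H4), Lemma 3.1(b), and the coarea formula. Since $T(t,\gamma(t))=\tau_\gamma$ before arrival, every compact set $E\subset\bar\Omega$ satisfies
$$m_t(E\setminus\Gamma)\le\nu\bigl(T(t,E)\bigr).\tag{1}$$

In particular, $m_t$ has no atoms outside $\Gamma$. The function $\nabla\chi$ is locally bounded, and continuous away from $0$. By dominated convergence, $\nabla k$ therefore exists and is continuous in $(t,x)$ for $x\notin\Gamma$. Proposition 2.1(c) becomes
$$\dot u=-(\nabla k\cdot N)N,\qquad \dot N=(\nabla k\cdot N)u\qquad\text{while }\gamma(t)\in\Omega\setminus\Gamma.\tag{2}$$

### B. A second-order optimality condition

For an optimal trajectory $\gamma$, a time $t<\tau_\gamma$, and a Borel set $E$, define
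$$H(t,E)=\int_Ea(|Z|)\,\frac{(Z\cdot u(t))^2}{|Z|^2}\,dm_t(y),\qquad Z=\gamma(t)-y,$$
and let $H(t)=H(t,\bar\Omega)$. This quantity measures the speed that an agent gains by stepping aside from those ahead and behind.

**Lemma 3.2.** *Let $\gamma$ be optimal with $\gamma([t_1,t_2])\subset\Omega\setminus\Gamma$, and let $\theta$ be Lipschitz with $\theta(t_1)=\theta(t_2)=0$. Then*
$$\varepsilon\int_{t_1}^{t_2}\theta^2H\,dt\le(1+C\varepsilon)\int_{t_1}^{t_2}\dot\theta^2\,dt+C\varepsilon\int_{t_1}^{t_2}\theta^2\,dt.$$

*Proof.* Let $\eta=\gamma+h\theta N$ with $h$ small. Below, $k$, $\nabla k$, and $V$ are evaluated at $(t,\gamma(t))$ unless indicated otherwise. By (2), $\dot\eta=(k+h\theta\,\nabla k\cdot N)u+h\dot\theta N$. Thus, uniformly in $t$,
$$|\dot\eta|=k+h\theta\,\nabla k\cdot N+\frac{h^2\dot\theta^2}{2k}+o(h^2).$$
Expanding $g$ and $\chi_1$ gives
$$k(t,\eta)\ge k+h\theta\,\nabla k\cdot N+\varepsilon|g'(\varepsilon V)|\,\Delta_h-C\varepsilon h^2\theta^2,$$
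where
$$\Delta_h(t)=\int\bigl[\kappa(Z+h\theta N)-\kappa(Z)-h\theta\,\nabla\kappa(Z)\cdot N\bigr]\,dm_t(y).$$

Since $\omega$ is nondecreasing, the integrand is at least
$$\omega(|Z|)\Bigl(|Z+h\theta N|-|Z|-h\theta\,\frac{Z\cdot N}{|Z|}\Bigr)\ge0.$$
Divided by $h^2$, this expression tends to $\frac12\theta^2a(|Z|)(Z\cdot u)^2/|Z|^2$.

The function $T(t,\eta(t))$ equals $\tau_\gamma$ at both $t_1$ and $t_2$. Integrating Lemma 3.1(c) therefore yields
$$\int_{t_1}^{t_2}\varepsilon|g'(\varepsilon V)|\,\Delta_h\,dt\le A^2h^2\int_{t_1}^{t_2}\Bigl(\frac{\dot\theta^2}{2k}+C\varepsilon\theta^2\Bigr)dt+o(h^2).$$
Divide by $h^2$ and apply Fatou's lemma. ∎

The quantity $H$ does not detect agents walking abreast of $\gamma$. However, such agents have nearly the same arrival time as $\gamma$, so there are few of them. The next lemma makes this precise. The variation in its proof is modeled on [7, Lemma 3.1].

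**Lemma 3.3.** *Given $c,M>0$ and $d_0\in(0,1]$, there are $r_0,C_1>0$, depending only on these numbers and on $\Omega,g,M_0$, with the following property. Let $\gamma$ be optimal and $t\ge d_0$. Assume that $\gamma$ stays at distance greater than $d_0$ from $\partial\Omega\cup\Gamma$ during $[t-d_0,t+d_0]$, and that*
$$\nu([\tau_\gamma-h,\tau_\gamma+h])\le Mh\qquad\text{for all }h>0.$$
*Then, for $r_1\le r_0$, the set $\mathcal D=\{r\in(0,r_1]:m_t(B(\gamma(t),r))\ge cr\}$ satisfies*
$$\int_{\mathcal D}a(r)\,dr\le C_1\,H\bigl(t,B(\gamma(t),r_1)\bigr).$$

*Proof.* Let $x=\gamma(t)$. For $0<|h|\le d_0^2$ and $|t'-t|\le|h|^{1/2}$, set
$$\eta(t')=\gamma(t')+h\bigl(1-|h|^{-1/2}|t'-t|\bigr)N(t).$$
Since $|u(t')\cdot N(t)|\le C|h|^{1/2}$, we have $|\dot\eta|^2\le|\dot\gamma|^2+C|h|$, and so $|\dot\eta|-k(t',\eta)\le C|h|$. Lemma 3.1(c), applied on each side of $t$, gives $|T(t,x+hN(t))-\tau_\gamma|\le C|h|^{3/2}$. As $T$ is Lipschitz, we obtain, with $Z=x-y$,
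$$|T(t,y)-\tau_\gamma|\le C_2\bigl(|Z\cdot u(t)|+|Z|^{3/2}\bigr)\qquad\text{for }|Z|\le d_0^2.\tag{3}$$

Let $\alpha=\min\{1/2,\,c/(4C_2M)\}$ and $r_0=\min\{d_0^2,\alpha^2\}$. For $r\le r_0$, put
$$E_r=\{y\in B(x,r):|Z\cdot u(t)|>\alpha r\}.$$
By (1) and (3), $m_t(B(x,r)\setminus E_r)\le2C_2M\alpha r\le cr/2$. Hence $m_t(E_r)\ge cr/2$ for $r\in\mathcal D$.

A point $y$ belongs to $E_r$ only if $|Z|\le r\le|Z|/\alpha$ and $|Z\cdot u(t)|>\alpha|Z|$. Since $a$ is nonincreasing, Fubini's theorem gives
$$\frac c2\int_{\mathcal D}a(r)\,dr\le\int_0^{r_1}\frac{a(r)}r\,m_t(E_r)\,dr\le\frac{\log(1/\alpha)}{\alpha^2}\,H(t,B(x,r_1)).\qquad∎$$

### C. Nonexistence of single files

**Theorem 3.4.** *Assume (H1)–(H4) and $\Lambda(0)=\infty$. For every $\varepsilon>0$, every equilibrium, and almost every $t$,*
$$m_t\bigl(E\cap(\Omega\setminus\Gamma)\bigr)=0\qquad\text{for all rectifiable curves }E.$$
*If $\omega(0^+)>0$, the same holds for all Borel sets $E$ with $\mathcal H^1(E)<\infty$.*

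*Proof.* The Hardy–Littlewood maximal function of $\nu$ is finite Lebesgue-a.e., hence $\nu$-a.e. Thus $Q$-a.e. $\gamma$ with $\tau_\gamma>0$ satisfies the assumption on $\nu$ in Lemma 3.3 for some $M$. Fix such a $\gamma$. By Lemma 3.2, $H(t)<\infty$ for a.e. $t$ with $\gamma(t)\in\Omega\setminus\Gamma$.

At such a time $t>0$, Lemma 3.3 gives $\int_{\mathcal D}a<\infty$ for every $c>0$. Since $\Lambda(0)=\infty$, there are arbitrarily small radii outside $\mathcal D$. Hence
$$\liminf_{r\to0}\frac{m_t(B(x,r))}{r}=0\tag{4}$$
at $x=\gamma(t)$.

If $\omega(0^+)>0$, the lower limit in (4) is a limit. Indeed, each small $r$ with $m_t(B(x,r))\ge2cr$ has $[r,2r]\subset\mathcal D$, and this interval contributes at least $\omega(0^+)\log2$ to $\int_{\mathcal D}a$. By Fubini's theorem, for a.e. $t$ these conclusions hold at $m_t$-a.e. $x\in\Omega\setminus\Gamma$. Fix such a $t$.

Let $E$ be the image of a $1$-Lipschitz map $X$ on a compact interval. Push the restriction of $m_t$ to $E\cap(\Omega\setminus\Gamma)$ forward by $x\mapsto\min X^{-1}(x)$, and call the result $\mu$. Then $\mu([s-r,s+r])\le m_t(B(X(s),r))$. By the differentiation theorem for Radon measures [11, Theorem 2.12], $r/\mu([s-r,s+r])$ has a finite limit for $\mu$-a.e. $s$. Together with (4), this forces $\mu=0$.

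For the last assertion, recall that a finite measure gives no mass to a set of finite $\mathcal H^1$ measure on which its upper $1$-density vanishes [11, Theorem 6.9]. ∎

## IV. The wake of an obstacle

We now consider a crowd which, without congestion, would follow a curved wall, leave it at the origin, and walk straight to a point target.

**(H5)** The following conditions hold.

- $\Gamma=\{z\}$ with $z=(\ell,0)$, and $(0,\ell]\times\{0\}\subset\Omega$.
- For some $s_0\in(0,\ell)$, the boundary $\partial\Omega$ contains the graph of a function $f\in C^2([-3s_0,s_0])$, with $\Omega$ locally above it. We have $f(0)=f'(0)=0$ and $f''<0$.
- $m_0$ has a continuous density with compact support in an open set $U\subset\Omega$.
- Each point of $U$ has a unique shortest path to $z$ in $\bar\Omega$. This path ends with the graph of the function $Y_0$ equal to $f$ on $[-3s_0,0]$ and to $0$ on $[0,\ell]$.

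An example is a round column: take $\Omega=\{1<|x-(0,-1)|<\ell+3\}$ and let $U$ be a small disc around $(-2,-1)$.

We let $\varepsilon\to0$ with $\Omega,z,g,m_0,M_0$ fixed, and constants may now depend on all these data. The kernel may vary with $\varepsilon$, subject to the bound $M_0$. All $o(1)$ terms are uniform with respect to the equilibrium and the trajectories involved. Let $\mathcal S$ be the set of optimal trajectories starting in the support of $m_0$, so that $Q(\mathcal S)=1$.

### A. Formation of the file

**Lemma 4.1.** *Assume (H1)–(H5).*

(a) *The law of $d_\Omega(\cdot,z)$ under $m_0$ has a continuous compactly supported density $\sigma$. The density of $\nu$ tends to $\sigma$ in $L^\infty$.*

(b) *For small $\varepsilon$, each $\gamma\in\mathcal S$ ends with the graph of a $C^{1,1}$ function $Y_\gamma$ on $[-s_0,\ell]$, and $\|Y_\gamma-Y_0\|_{C^1}=o(1)$. There is $b_\gamma=o(1)$ such that this graph lies on the wall over $[-s_0,b_\gamma]$ and in $\Omega$ over $(b_\gamma,\ell]$.*

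*Proof.* Since $k=1+O(\varepsilon)$, the function $T(0,\cdot)$ tends uniformly to $\varphi_0=d_\Omega(\cdot,z)$. Consider optimal trajectories starting in a compact subset of $U$, with time rescaled to $[0,1]$. By Proposition 2.1(b), the Arzelà–Ascoli theorem, and the uniqueness in (H5), they converge in $C^1$ to the shortest paths, uniformly in the starting point. The same argument with $k\equiv1$ shows that the initial direction $u_0$ of the shortest path is continuous on $U$.

Lemma 3.1(b) gives $|\nabla T(0,x)+u(0)|^2\le A^2-2A^{-1}+1=o(1)$ a.e. Thus $\nabla T(0,\cdot)\to-u_0$ in $L^\infty_{\rm loc}(U)$, and $\varphi_0\in C^1(U)$ with $\nabla\varphi_0=-u_0$.

To prove (a), use a partition of unity and a rotation to reduce to a density supported inside a square on which $\partial_1\varphi_0\ge1/2$. On this square, the maps $x\mapsto(T(0,x),x_2)$ are uniformly bi-Lipschitz. They converge uniformly to the $C^1$ diffeomorphism $(\varphi_0,x_2)$, and their Jacobians converge in $L^\infty$. By the change of variables formula, the image densities converge in $L^\infty$ to a continuous compactly supported function. Integrating in $x_2$ proves (a).

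For (b), the $C^1$ convergence provides $Y_\gamma$, even on $[-2s_0,\ell]$. By (2), $Y_\gamma''=O(\varepsilon)$ off the wall. Hence, on $[-2s_0,s_0]$, the function $\psi=Y_\gamma-f\ge0$ satisfies $\psi''\ge1/C$ wherever $\psi>0$. Its zero set is therefore an interval. On $[-2s_0,0]$ we have $\psi'=o(1)$, so each subinterval there on which $\psi>0$ has length $o(1)$. Thus the zero set contains $[-s_0,-o(1)]$. Its right endpoint $b_\gamma$ is at most $o(1)$, because $Y_0>f$ on $(0,s_0]$. ∎

Thus the whole crowd passes along the wall in single file. The function $\sigma$ is its line density in the absence of congestion, indexed by arrival time.

We record some consequences. Let $\Theta_\gamma(s)$ be the time at which $\gamma$ reaches $(s,Y_\gamma(s))$. For $\gamma,\eta\in\mathcal S$, set
$$\delta(\gamma,\eta)=\max_{[-s_0,\ell]}|Y_\gamma-Y_\eta|,\qquad\rho(\gamma,\eta)=\delta(\gamma,\eta)+|\tau_\gamma-\tau_\eta|.$$
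Since $T$ is conserved along $\gamma$ and $\eta$, Lemma 3.1(a) gives
$$\Theta_\gamma(s)-\Theta_\eta(s)=(1+O(\varepsilon))(\tau_\gamma-\tau_\eta)+O(\delta(\gamma,\eta)).\tag{5}$$
Consequently, for a constant $C_0\ge1$,
$$|\gamma(t)-\eta(t)|\le C_0\,\rho(\gamma,\eta)\qquad\text{for }\Theta_\gamma(-s_0)\le t\le\tau_\gamma.\tag{6}$$
By Lemma 4.1(b), when $0<\tau_\eta-t\le\ell+o(1)$ the point $\eta(t)$ lies on its graph over $[-o(1),\ell)$, and
$$\dot\eta(t)=\mathbf e_1+o(1).\tag{7}$$
By (1) and Lemmas 3.1(a) and 4.1(a), for $t<\tau_\gamma$,
$$m_t\bigl(B(\gamma(t),r)\setminus\{z\}\bigr)\le\begin{cases}Cr&\text{for all }r>0,\\(2\sigma(\tau_\gamma)+o(1))\,r&\text{for }r\le\varepsilon.\end{cases}\tag{8}$$
We use (8) through the layer-cake formula: if $\mu(B(0,r))\le Mr$ for $r\le r_1$ and $\psi\ge0$ is nonincreasing, then
$$\int_{B(0,r_1)}\psi(|Z|)\,d\mu(Z)\le M\int_0^{r_1}\psi(r)\,dr.\tag{9}$$

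### B. Straightness above the critical scale

**Proposition 4.2.** *Assume (H1)–(H5). Fix $\bar\sigma,\lambda>0$ with $2\bar\sigma\lambda<\pi^2/\ell^2$, and let*
$$r_\varepsilon=\inf\{r>0:\varepsilon\Lambda(r)\le\lambda\}.$$
*Then, for all $\gamma,\eta\in\mathcal S$ with $\sigma(\tau_\gamma)\le\bar\sigma$,*
$$\delta(\gamma,\eta)\le o(1)\,|\tau_\gamma-\tau_\eta|+r_\varepsilon.$$

*Proof.* Constants may depend on $\bar\sigma$ and $\lambda$. Fix $\gamma$. Let $q(\eta)=\delta(\gamma,\eta)/\rho(\gamma,\eta)\in[0,1]$, with $0/0=0$, and define
$$p(r)=\sup\{q(\eta):\eta\in\mathcal S,\ \rho(\gamma,\eta)\ge r\},\qquad I(r)=\varepsilon\int_{\min\{r,1\}}^1p(r')a(r')\,dr'.$$
Both functions are nonincreasing. The number $p(r)$ measures the slope of the file, seen from $\gamma$, at scales at least $r$.

Take $\tilde\gamma\in\mathcal S$ with $\rho:=\rho(\gamma,\tilde\gamma)>r_\varepsilon$, so that $\varepsilon\Lambda(\rho)\le\lambda$. A tilde marks quantities attached to $\tilde\gamma$. Let $D=Y_\gamma-Y_{\tilde\gamma}$ and $b=\min\{b_\gamma,b_{\tilde\gamma}\}$. Then $D$ vanishes on $[-s_0,b]$ and at $\ell$.

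*Step 1: an energy inequality.* Regard $P=Y_\gamma'/\sqrt{1+Y_\gamma'^2}$ and $F=N\cdot\nabla k/k$, evaluated along $\gamma$, as functions of $s$. Off the wall, (2) gives $P'+F=0$. On the wall, $D\le0$, and $P'+F\le0$ because $f''<0$ and $F=O(\varepsilon)$. So $(P'+F)D\ge0$ a.e., and likewise $(\tilde P'+\tilde F)D\le0$. Both slopes are $o(1)$ on $[b,\ell]$, and integration by parts gives
$$(1-o(1))\int_b^\ell D'^2\le\int_b^\ell(P-\tilde P)D'\le\int_b^\ell(F-\tilde F)D.\tag{10}$$

*Step 2: the difference of the forces.* We claim that, for $s\in(b,\ell)$,
$$|F-\tilde F-LD|\le C\varepsilon|D'|+C\rho\,\frac{I(\rho)+o(1)}{\ell-s},\qquad\text{where }0\le L(s)\le2\bar\sigma\lambda+o(1).\tag{11}$$

Let $t=\Theta_\gamma(s)$ and $\tilde t=\Theta_{\tilde\gamma}(s)$. For $\eta\in\mathcal S$, put $Z=\gamma(t)-\eta(t)$ and $\tilde Z=\tilde\gamma(\tilde t)-\eta(\tilde t)$. Both are nonzero for $Q$-a.e. $\eta$. By (5), $t-\tilde t=O(\rho)$, and so
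$$Z-\tilde Z=D\,\mathbf e_2-\bigl(\eta(t)-\eta(\tilde t)\bigr)=O(\rho).\tag{12}$$

We have $\nabla k/k=\varepsilon G\,(\nabla\kappa*m_t-\nabla\chi_1*m_t)$, where $G=|g'/g|(\varepsilon V)=1+O(\varepsilon)$. The functions $G$ and $\nabla\chi_1*m_t$ are $C$-Lipschitz in $(t,x)$, both convolutions are bounded, and $|N-\tilde N|\le|D'|$. Therefore
$$F-\tilde F=\tilde G\,\varepsilon\int W\,dQ(\eta)+O(\varepsilon)(\rho+|D'|),\qquad W=\tilde N\cdot\bigl(\nabla\kappa(Z)-\nabla\kappa(\tilde Z)\bigr).$$

The two monotonicity conditions in (H3) imply $\tilde r\,|a(r)-a(\tilde r)|\le a(r)|r-\tilde r|$ for all $r,\tilde r>0$. Since $\nabla\kappa(Z)=a(|Z|)Z$, it follows that
$$\bigl|W-a(|Z|)\,\tilde N\cdot(Z-\tilde Z)\bigr|\le C\rho\,a(|Z|)\,\frac{|\tilde N\cdot\tilde Z|}{|\tilde Z|}.\tag{13}$$
In particular $|W|\le C\rho\,a(|Z|)$. As $W$ is bounded, we also have $|W|\le C\min\{1,\rho/|Z|\}$. We estimate the contributions of three groups of agents to $\varepsilon\int W\,dQ$.

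The first group consists of the agents with $\eta(t)=z$. They have $|Z|\ge\ell-s$ and contribute $O(\varepsilon\rho/(\ell-s))$.

The second consists of the other agents with $|Z|<\rho/\varepsilon$ or $|Z|>\varepsilon$. By (8) and (9), their contribution is bounded by
$$C\varepsilon\int_0^{\rho/\varepsilon}\min\{1,\rho/r\}\,dr+C\varepsilon\int_0^R\frac{\rho\,dr}{\max\{r,\varepsilon\}}\le C\rho\,\varepsilon\log(1/\varepsilon).$$

The third group $\mathcal R$ is defined by $\eta(t)\ne z$ and $\rho/\varepsilon\le|Z|\le\varepsilon$. If it is empty, (11) holds with $L=0$. Otherwise $\rho\le\varepsilon^2$, and (8) and (9), with $\psi(r)=a(\max\{r,\rho\})$, give
$$\varepsilon\int_{\mathcal R}a(|Z|)\,dQ\le(2\bar\sigma+o(1))\,\varepsilon\bigl(\omega(\rho)+\Lambda(\rho)\bigr)\le2\bar\sigma\lambda+o(1).\tag{14}$$
If $\ell-s\le\sqrt\varepsilon$, this group contributes $O(\rho)=O(\sqrt\varepsilon\,\rho/(\ell-s))$, and again (11) holds with $L=0$.

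Suppose then that $\ell-s>\sqrt\varepsilon$, and let $\eta\in\mathcal R$. Lemma 3.1(a) gives $|\tau_\gamma-\tau_\eta|\le C|Z|\le C\varepsilon$. Also $\tau_\gamma-t=(1+o(1))(\ell-s)$ and $|t-\tilde t|\le C\varepsilon^2$. Hence (7) applies to $\eta$ between $t$ and $\tilde t$. Since $\tilde N=\mathbf e_2+o(1)$ and $\rho\le\varepsilon|Z|$, we obtain from (12)
$$\tilde N\cdot(Z-\tilde Z)=D+o(1)\rho,\qquad\frac{|\tilde N\cdot\tilde Z|}{|\tilde Z|}\le\frac{|Z\cdot\mathbf e_2|}{|Z|}+o(1).$$

The graph of $Y_\eta$ has slope $o(1)$ between $s$ and the abscissa of $\eta(t)$, so $|Z\cdot\mathbf e_2|\le\delta(\gamma,\eta)+o(1)|Z|$. If $q(\eta)\le1/2$, then
$$\delta(\gamma,\eta)\le2q(\eta)|\tau_\gamma-\tau_\eta|\le Cq(\eta)|Z|.$$
Thus $|Z\cdot\mathbf e_2|/|Z|\le Cq(\eta)+o(1)$, and this bound is trivial if $q(\eta)>1/2$. Inequality (13) becomes
$$|W-a(|Z|)D|\le C\rho\,a(|Z|)\bigl(q(\eta)+o(1)\bigr).$$

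By (6), $\rho(\gamma,\eta)\ge|Z|/C_0\ge\rho$ for small $\varepsilon$. Therefore $a(|Z|)q(\eta)\le(ap)(\max\{|Z|/C_0,\rho\})$. The right-hand side is nonincreasing in $|Z|$, so (8) and (9) give
$$\varepsilon\int_{\mathcal R}a(|Z|)\,q(\eta)\,dQ\le C\bigl(I(\rho)+\varepsilon\bigr).$$
Together with (14), this proves (11) with $L=\tilde G\,\varepsilon\int_{\mathcal R}a(|Z|)\,dQ$.

*Step 3: Grönwall's inequality across scales.* Let $\|\cdot\|$ be the norm of $L^2(b,\ell)$. Since $D(b)=D(\ell)=0$,
$$\|D\|\le\frac{\ell-b}{\pi}\|D'\|,\qquad|D(s)|\le(\ell-s)^{1/2}\|D'\|.$$
Inserting (11) into (10) thus gives
$$\Bigl(1-\frac{2\bar\sigma\lambda\ell^2}{\pi^2}-o(1)\Bigr)\|D'\|^2\le C\rho\,\bigl(I(\rho)+o(1)\bigr)\|D'\|.$$
The factor on the left is bounded below by a positive constant. Hence $q(\tilde\gamma)\le CI(\rho)+o(1)$. Taking the supremum over $\tilde\gamma$, we find
$$p(r)\le o(1)+CI(r)\qquad\text{for all }r>r_\varepsilon.$$
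Grönwall's inequality yields $p(r)\le o(1)\,e^{C\varepsilon\Lambda(r)}\le o(1)\,e^{C\lambda}$.

So $\delta(\gamma,\eta)\le o(1)|\tau_\gamma-\tau_\eta|$ whenever $\rho(\gamma,\eta)>r_\varepsilon$. In the remaining case, $\delta(\gamma,\eta)\le r_\varepsilon$. ∎

### C. The threshold and the width of the wake

A straight file of line density $\sigma$ gives mass $2\sigma r$ to a disc of radius $r$ centered on it. If the file is spread over a strip, this fails once $r$ is smaller than the width of the strip. This motivates the next definition.

**Definition 4.3.** Fix $\beta\in(0,1)$. For $\gamma\in\mathcal S$, $s\in(0,\ell)$, and $t=\Theta_\gamma(s)$, the *width of the wake* seen by $\gamma$ at $s$ is
$$w_\gamma(s)=\sup\bigl\{r\in(0,\varepsilon):m_t(B(\gamma(t),r))<2\beta\,\sigma(\tau_\gamma)\,r\bigr\}.$$

The restriction $r<\varepsilon$ serves only to exclude macroscopic radii. The limit obtained below does not depend on $\beta$.

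**Theorem 4.4.** *Assume (H1)–(H5), and consider any family of equilibria with $\varepsilon\to0$ and $M_0$ fixed.*

(a) *Suppose that $\limsup\,2\varepsilon\Lambda(0)\max\sigma<\pi^2/\ell^2$. Then the file survives: for small $\varepsilon$ and every $t$, the points $\gamma(t)$ with $\gamma\in\mathcal S$ and $\Theta_\gamma(-s_0)\le t$ all lie on one rectifiable curve.*

(b) *Let $\gamma=\gamma_\varepsilon\in\mathcal S$ satisfy $\sigma(\tau_\gamma)\to\sigma_*>0$, and suppose that $\liminf\,2\varepsilon\Lambda(0)\sigma_*>\pi^2/\ell^2$. Then*
$$\varepsilon\Lambda(w_\gamma)\longrightarrow\lambda_*:=\frac{\pi^2}{2\sigma_*\ell^2}\qquad\text{in }L^1_{\rm loc}(0,\ell).$$

*Proof.* For (a), apply Proposition 4.2 with $\bar\sigma=\max\sigma$ and
$$\limsup\varepsilon\Lambda(0)<\lambda<\frac{\pi^2}{2\bar\sigma\ell^2}.$$
Then $r_\varepsilon=0$ for small $\varepsilon$. By (6), any two of the agents in question satisfy $|\gamma(t)-\eta(t)|\le2C_0|\tau_\gamma-\tau_\eta|$; if both have arrived, this is trivial. Their position is thus a Lipschitz function of their arrival time, and this function extends to a compact interval.

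For (b), fix $\lambda\in(0,\lambda_*)$, and choose $\bar\sigma>\sigma_*$ with $2\bar\sigma\lambda<\pi^2/\ell^2$. For small $\varepsilon$, we have $r_\varepsilon>0$ and $\varepsilon\Lambda(r_\varepsilon)=\lambda$. Since $a(r)\le M_0/r$ on $(0,1]$,
$$r_\varepsilon\le e^{-\lambda/(M_0\varepsilon)},\qquad\varepsilon\Lambda(r_\varepsilon/\varepsilon)=\lambda-o(1),\qquad\varepsilon\Lambda(\varepsilon)=o(1).\tag{15}$$

Let $s\in(0,\ell-\sqrt\varepsilon]$ and $t=\Theta_\gamma(s)$. Consider $\eta\in\mathcal S$ for which $\xi=\tau_\gamma-\tau_\eta$ satisfies $|\xi|\le\varepsilon$. Proposition 4.2, (5), and (7) give
$$\eta(t)-\gamma(t)=\xi\,\mathbf e_1+o(1)|\xi|+O(r_\varepsilon).\tag{16}$$
By Lemma 4.1(a), the law of $\xi$ has density $\sigma_*+o(1)$ on $[-\varepsilon,\varepsilon]$. Hence $m_t(B(\gamma(t),r))\ge(2\sigma_*-o(1))r$ for $r_\varepsilon/\varepsilon\le r\le\varepsilon$. It follows that $w_\gamma(s)\le r_\varepsilon/\varepsilon$, and so
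$$\varepsilon\Lambda(w_\gamma(s))\ge\lambda-o(1).\tag{17}$$

For the opposite bound, we show that the straight part of the file nearly saturates Lemma 3.2. By (16), the agents with $r_\varepsilon/\varepsilon\le|\xi|\le\varepsilon$ are located at $\gamma(t)+\xi(\mathbf e_1+o(1))$, outside $B(\gamma(t),r_\varepsilon)$. Since $u(t)=\mathbf e_1+o(1)$, hypothesis (H3) shows that the integrand defining $H$ equals $(1+o(1))a(|\xi|)$ for them. With $H_0(t)=H(t,B(\gamma(t),r_\varepsilon))$, we deduce from (15) that
$$\varepsilon H(t)\ge2\sigma_*\lambda-o(1)+\varepsilon H_0(t).$$

Apply Lemma 3.2 with
$$t_1=\Theta_\gamma(|b_\gamma|+\varepsilon),\qquad t_2=\Theta_\gamma(\ell-\sqrt\varepsilon),\qquad\theta(t)=\sin\frac{\pi(t-t_1)}{t_2-t_1}.$$
As $t_2-t_1=\ell+o(1)$, we obtain
$$\varepsilon\int_{t_1}^{t_2}\theta^2H_0\,dt\le\frac\ell2\Bigl(\frac{\pi^2}{\ell^2}-2\sigma_*\lambda\Bigr)+o(1)=\ell\sigma_*(\lambda_*-\lambda)+o(1).\tag{18}$$

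Let $J\subset(0,\ell)$ be compact. For $s\in J$ and small $\varepsilon$, Lemma 3.3 applies with $c=\beta\sigma_*$, with $r_1=r_\varepsilon$, and with $M,d_0$ independent of $\varepsilon$ and $\lambda$. By Definition 4.3, every $r$ with $w_\gamma(s)<r\le r_\varepsilon$ belongs to $\mathcal D$. Therefore
$$\varepsilon\Lambda(w_\gamma(s))\le\lambda+C_1\,\varepsilon H_0(\Theta_\gamma(s)).\tag{19}$$

On $J$, we have $\Theta_\gamma'=1+o(1)$, and $\theta\circ\Theta_\gamma$ is bounded below by a positive constant. Combining (17)–(19) gives
$$\limsup_{\varepsilon\to0}\int_J\bigl|\varepsilon\Lambda(w_\gamma(s))-\lambda_*\bigr|\,ds\le C_J(\lambda_*-\lambda),$$
with $C_J$ independent of $\lambda$. Letting $\lambda\to\lambda_*$ finishes the proof. ∎

**Corollary 4.5.** *Fix $g$ and $\chi$ satisfying (H2) and (H3). The first conclusion of Theorem 3.4 holds for all $\Omega,\Gamma,m_0,\varepsilon$ allowed in Section II if and only if $\int_0^1\omega(r)\,dr/r=\infty$.*

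*Proof.* Theorem 3.4 gives one implication. If the integral is finite, take data satisfying (H5) and $\varepsilon$ small, so that Theorem 4.4(a) applies. The agents with $0<\tau_\gamma-t<\ell/2$ then lie in $\Omega\setminus\Gamma$ and on one rectifiable curve. They have positive mass for all $t$ in a nonempty open set. ∎

For $\chi=e^{-|x|}$, Theorem 4.4(b) reads
$$w_\gamma(s)=\exp\Bigl(-\frac{\pi^2+o(1)}{2\,\varepsilon\,\sigma_*\ell^2}\Bigr),$$
where now $o(1)$ tends to zero in measure in $s$. The file therefore breaks up however weak the congestion, but at a scale smaller than every power of $\varepsilon$.

Both cases of the theorem also occur for smooth kernels. The rounded cone $\exp(-\sqrt{|x|^2+h_0^2})$ satisfies (H3) with $\omega(r)=r/\sqrt{r^2+h_0^2}$, uniformly in $h_0\le1$. For $h_0=e^{-c/\varepsilon}$ we get $\varepsilon\Lambda(0)\to c$, so the transition occurs at $2c\max\sigma=\pi^2/\ell^2$.

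We have not treated equality at the threshold. Nor do our results decide whether, for a conical kernel, the crowd regains a density in the wake.
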